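\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\T}{\mathsf{T}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[Limit theorems for importance sampling type estimators]{A short proof of the limit theorems for importance sampling type estimators based on marginal MCMC}
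\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vihola, Helske and Franks proved strong consistency and a central limit theorem (CLT) for importance sampling type estimators, which attach random weights to a Markov chain targeting an approximate marginal distribution. We give a shorter and self-contained proof. The weights are independent given the path of the chain, so Lindeberg's theorem reduces the CLT to one for the marginal chain alone. We prove the latter in about a page, under both the Kipnis--Varadhan and the Maxwell--Woodroofe conditions, without resolvents or maximal inequalities. Harris recurrence is used only through its definition, and aperiodicity is not needed. The argument also covers jump chain estimators, where it replaces a Poisson equation hypothesis by the weaker Maxwell--Woodroofe condition.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
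\section{Introduction}

In many latent variable models, Markov chain Monte Carlo (MCMC) is cheap for an approximation of the parameter posterior, and expensive for the exact joint posterior. One may then run the cheap chain first, and remove its bias afterwards with importance sampling (IS) type weights, which are generated independently at the visited states. Vihola, Helske and Franks \cite{vhf} developed this method in general form. Their main result is that the weighted estimator is strongly consistent and asymptotically normal from every initial distribution \cite[Theorems 3 and 7]{vhf}. The limiting variance has one term from the chain and one from the weights.

We prove this result by treating the two terms separately. Once the path of the chain is fixed, the noise in the weights is a sum of independent variables, and its Gaussian limit is the same for almost every path. It is therefore asymptotically independent of every function of the path. What remains is a CLT for an ordinary MCMC average, for which we also give a short direct proof.

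\subsection{Related work}

The proof in \cite{vhf} regards the state and its weights as one augmented Markov chain. It shows that this chain inherits irreducibility measures, invariance, reversibility and Harris recurrence, and computes its iterates and asymptotic variance \cite[Lemmas 21--23]{vhf}. It then quotes the strong law for Harris chains, the CLTs of Kipnis and Varadhan \cite{kv} and of Maxwell and Woodroofe \cite{mw}, and a result on changing the initial distribution \cite[Corollary 21.1.6]{dmps}. We quote none of these. The follow-up work \cite{fv} uses the same augmentation, and we know of no other proof in this generality. A related two-term variance is obtained in \cite{admr} under a Poisson equation hypothesis.

Several of our ingredients are classical. Sums of variables that are conditionally independent given a Markov chain were studied in \cite{obrien,wolfson}. Combining a conditional CLT with a CLT for the conditional mean is a known device, for instance in two-phase sampling \cite{chen-rao} and for conditional Markov chains \cite{sinn-chen}. Lemma \ref{lem:lln} adapts the textbook proof of the strong law for Harris chains \cite[Section 17.1]{mt}, and Lemma \ref{lem:start} is a form of Eagleson's principle \cite{eagleson,zweimuller}.

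For the marginal CLT we start from the martingale decomposition of Gordin and Lif\v{s}ic \cite{gl}, and approximate by coboundaries as in \cite{zw,gp,cuny}. The spectral argument in the reversible case goes back to \cite{kv}. For the Maxwell--Woodroofe theorem, the shortest proofs we know are those of T\'oth \cite{toth} and of Gordin and Peligrad \cite{gp}. The former chains resolvents along a geometric sequence and invokes a non-reversible Kipnis--Varadhan theorem. The latter rests on the maximal inequality of Peligrad and Utev \cite{pu}. We telescope the \emph{squares} of the Ces\`aro averages instead, which produces the Maxwell--Woodroofe series term by term. This is in the spirit of Calder\'on's reproducing formula, but we have not seen it used for the present purpose.

\subsection{Outline}

Section \ref{sec:notation} fixes notation and lists the textbook results on which we rely. Consistency is proved in Section \ref{sec:consistency}, and the CLT in Section \ref{sec:clt}, with two steps deferred to Appendices \ref{app:start} and \ref{app:marginal}. Section \ref{sec:jump} and Appendix \ref{app:jump}, which are not needed for the main result, deal with jump chain estimators. Section \ref{sec:discussion} compares the two approaches. Results of \cite{vhf} are numbered as in its arXiv version.

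%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminaries}
\label{sec:notation}

We write $\nu(g)\defeq\int g\,\ud\nu$, and $L_0^2(\nu)$ for the functions in $L^2(\nu)$ with $\nu(g)=0$. Indicators are denoted by $\I$, the constant function one by $\one$, and convergence in distribution by $\Rightarrow$. Normal distributions may be degenerate.

Let $(\Theta_k)_{k\ge1}$ be a Markov chain with transition probability $P$ on a measurable space $\T$. The subscript in $\P_\lambda$ and $\E_\lambda$ is the law of $\Theta_1$, and $\P_\theta$ means that $\Theta_1=\theta$. For $h:\T\to\R$, put $S_n(h)\defeq\sum_{k=1}^n h(\Theta_k)$.

\begin{definition}[Harris ergodicity]
The chain is \emph{Harris ergodic} with respect to a probability $\nu$ if $\nu P=\nu$, and there is a probability $\psi$ such that each set of positive $\psi$-measure is visited infinitely often, almost surely, from every initial state.
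\end{definition}

We need just one consequence of recurrence. For bounded measurable $g:\T\to\mathbb{C}$, fix a point $c(g)$ in the support of $\psi\circ g^{-1}$. Each of the sets $\{|g-c(g)|<1/j\}$, $j\in\N$, is visited infinitely often. Hence, for every $\lambda$,
\begin{equation}
  \text{if $g(\Theta_k)$ converges $\P_\lambda$-a.s., then its limit is $c(g)$.}
  \label{eq:harris}
\end{equation}

\begin{definition}[Marks]
Random variables $(A_k)_{k\ge1}$ are \emph{marks} of a random sequence $Y=(Y_k)_{k\ge1}$ if their conditional law given $Y$ is $\bigotimes_{k}Q(Y_k,\cdot\,)$, for some probability kernel $Q$.
\end{definition}

Applying a fixed measurable function to each $(Y_k,A_k)$ gives marks again. Suppose that $(A_k)$ are marks of $(\Theta_k)$, and let $\F_k\defeq\sigma(\Theta_j,A_j: j\le k)$. Given $\F_k$, the sequence $(\Theta_{k+j},A_{k+j})_{j\ge1}$ has law $\P_{P(\Theta_k,\cdot)}$. If $\nu P=\nu$, then $(\Theta_k,A_k)_{k\ge1}$ is stationary under $\P_\nu$.

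Apart from the spectral theorem and weak compactness in Hilbert space, we use only the following results. See \cite{durrett} for the first three, and \cite{billingsley,ibragimov} for the last.
\begin{enumerate}[label=(T\arabic*)]
\item \label{t:mart} A bounded martingale converges a.s. For $B\in\sigma(\bigcup_k\F_k)$, we have $\P(B\mid\F_k)\to\I_B$ a.s.
\item \label{t:birkhoff} The averages of an integrable stationary ergodic sequence converge a.s.\ to its mean.
\item \label{t:lindeberg} Let $(\epsilon_k)$ be independent and centred. If $n^{-1}\sum_{k\le n}\E[\epsilon_k^2]\to\tau^2\in[0,\infty)$ and $n^{-1}\sum_{k\le n}\E[\epsilon_k^2\,\I(|\epsilon_k|\ge\delta\sqrt n)]\to0$ for all $\delta>0$, then $n^{-1/2}\sum_{k\le n}\epsilon_k\Rightarrow N(0,\tau^2)$.
\item \label{t:mclt} Stationary, ergodic and square integrable martingale differences $(D_k)$ satisfy $n^{-1/2}\sum_{k\le n}D_k\Rightarrow N(0,\E[D_1^2])$.
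\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Consistency of importance sampling type correction}
\label{sec:consistency}

The target $\pi$ is a probability on $\T\times\X$, and $\pi_a$ is a probability on $\T$ which approximates its marginal $\pi_m$. The following is \cite[Definition 2]{vhf}, without the density and support requirements, which the proofs do not use.

\begin{definition}[Proper weighting]
\label{def:proper}
Let $(\Theta_k)$ be Harris ergodic with respect to $\pi_a$, and let $(M_k,W_k^{(1:M_k)},X_k^{(1:M_k)})$ be marks of it, with $M_k\in\N$, $W_k^{(i)}\in\R$ and $X_k^{(i)}\in\X$. Put
\[
  \xi_k(f)\defeq\sum_{i=1}^{M_k}W_k^{(i)}f(\Theta_k,X_k^{(i)}).
\]
Given a constant $c_w>0$, let $\Ls$ consist of the $f\in L^1(\pi)$ with $\E_{\pi_a}|\xi_1(f)|<\infty$ and $\E_{\pi_a}[\xi_1(f)]=c_w\pi(f)$. The scheme is \emph{$\Ls$-proper} if $\one\in\Ls$.
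\end{definition}

Consistency requires only a strong law for marks.

\begin{lemma}
\label{lem:lln}
Let $(\Theta_k)$ be Harris ergodic with respect to $\nu$, with real marks $(A_k)$. Then $(\Theta_k,A_k)_{k\ge1}$ is ergodic under $\P_\nu$. If $\E_\nu|A_1|<\infty$, then $n^{-1}\sum_{k=1}^nA_k\to\E_\nu[A_1]$ holds $\P_\lambda$-a.s.\ for every $\lambda$.
\end{lemma}

\begin{proof}
Let $B$ be a shift-invariant event of the sequence $(\Theta_k,A_k)$, and put $g(\theta)\defeq\P_{P(\theta,\cdot)}(B)$. Then $g(\Theta_k)=\P_\lambda(B\mid\F_k)\to\I_B$ by \ref{t:mart}, so $\I_B=c(g)$ holds $\P_\lambda$-a.s.\ by \eqref{eq:harris}. Thus $\P_\lambda(B)$ is zero or one, and does not depend on $\lambda$. This gives ergodicity. The event $\{n^{-1}\sum_{k\le n}A_k\to\E_\nu[A_1]\}$ is shift-invariant and has $\P_\nu$-probability one by \ref{t:birkhoff}, so it has $\P_\lambda$-probability one.
\end{proof}

\begin{theorem}[{\cite[Theorem 3]{vhf}}]
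\label{thm:consistency}
For an $\Ls$-proper scheme, any $f\in\Ls$ and any initial distribution,
\[
  E_n(f)\defeq\frac{\sum_{k=1}^n\xi_k(f)}{\sum_{k=1}^n\xi_k(\one)}\longrightarrow\pi(f)\qquad\text{almost surely}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lln}, the two sums divided by $n$ tend to $c_w\pi(f)$ and $c_w$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The central limit theorem and its asymptotic variance}
\label{sec:clt}

From now on, $\|\cdot\|$ is the norm of $L^2(\pi_a)$ for functions, and of $L^2(\P_{\pi_a})$ for random variables.

\begin{definition}
The \emph{asymptotic variance} of $h\in L_0^2(\pi_a)$ is $\Var(h,P)\defeq\lim_n n^{-1}\|S_n(h)\|^2$, provided that the limit exists in $[0,\infty]$.
\end{definition}

For $f\in\Ls$, let $\bar f\defeq f-\pi(f)$, and
\[
  \mu_{\bar f}(\theta)\defeq\E[\xi_k(\bar f)\mid\Theta_k=\theta],
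  \qquad
  v(\theta)\defeq\Var\big(\xi_k(\bar f)\mid\Theta_k=\theta\big).
\]
We set $\mu_{\bar f}=0$ on the $\pi_a$-null set where $\xi_k(\bar f)$ is not conditionally integrable.

\begin{theorem}[{\cite[Theorem 7]{vhf}}]
\label{thm:clt}
Consider an $\Ls$-proper scheme and $f\in\Ls$ with $\E_{\pi_a}[\xi_1(\bar f)^2]<\infty$. Suppose that $h\defeq\mu_{\bar f}$ satisfies one of the following:
\begin{enumerate}[label=(\roman*)]
\item \label{c:kv} $P$ is reversible and $\Var(h,P)<\infty$.
\item \label{c:mw} $\sum_{n\ge1}n^{-3/2}\big\|\sum_{k=0}^{n-1}P^kh\big\|<\infty$.
\end{enumerate}
Then $\Var(h,P)$ exists and is finite, and for every initial distribution,
\[
  \sqrt n\,[E_n(f)-\pi(f)]\Rightarrow N\bigg(0,\frac{\Var(h,P)+\pi_a(v)}{c_w^2}\bigg).
\]
\end{theorem}

\begin{remark}
The statement in \cite{vhf} also assumes aperiodicity and $f\in L^2(\pi)$, which we do not need. Its condition \ref{c:mw} is printed with the norm of $L^2(\pi_m)$, whereas its proof uses that of $L^2(\pi_a)$, as we do.

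The printed form is a misprint, as the following example shows. On $\T=\mathbb{Z}$, let $P(0,j)\propto(1+|j|)^{-5/2}$, and let the chain step deterministically towards zero from all other states. Then $\pi_a(j)\asymp(1+|j|)^{-3/2}$. Take $\pi_m=\delta_0$, a single unit weight and $f(\theta,x)=\sgn\theta$. This scheme is proper, and $P^kh(\theta)=\sgn(\theta)\I(|\theta|>k)$. The series with $\pi_m$ vanishes, but the autocovariances are of order $k^{-1/2}$, so $\Var(h,P)=\infty$.
\end{remark}

The key step separates the noise of the weights from the path of the chain. It does not involve the Markov property.

\begin{lemma}
\label{lem:condition}
Let $Y=(Y_k)_{k\ge1}$ be stationary and ergodic, with real marks $(\epsilon_k)$ such that $\E[\epsilon_1\mid Y_1]=0$ and $\tau^2\defeq\E[\epsilon_1^2]<\infty$. For any real $\sigma(Y)$-measurable variables $R_n$ and any $t\in\R$,
\[
  \E\exp\bigg(itR_n+\frac{it}{\sqrt n}\sum_{k=1}^n\epsilon_k\bigg)
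  =e^{-t^2\tau^2/2}\,\E[e^{itR_n}]+o(1).
\]
\end{lemma}

\begin{proof}
By \ref{t:birkhoff}, almost surely, for all integers $K\ge0$,
\[
  \frac1n\sum_{k=1}^n\E\big[\epsilon_k^2\,\I(|\epsilon_k|\ge K)\mid Y_k\big]
  \longrightarrow\E\big[\epsilon_1^2\,\I(|\epsilon_1|\ge K)\big].
\]
The limit is $\tau^2$ for $K=0$, and tends to zero as $K\to\infty$. Since $\delta\sqrt n$ eventually exceeds any $K$, \ref{t:lindeberg} applies to the conditional law of $(\epsilon_k)$ given $Y$. Hence $\E[\exp(itn^{-1/2}\sum_{k\le n}\epsilon_k)\mid Y]\to e^{-t^2\tau^2/2}$ a.s., and in $L^1$ by boundedness. Multiply by $e^{itR_n}$ and take expectations.
\end{proof}

The next lemma lets us work in stationarity. It is proved in Appendix \ref{app:start}.

\begin{lemma}
\label{lem:start}
Let $(\Theta_k)$ be Harris ergodic with respect to $\nu$, with real marks satisfying $\E_\nu[A_1^2]<\infty$, and let $Z_n\defeq n^{-1/2}\sum_{k=1}^nA_k$. Then $\E_\lambda[e^{itZ_n}]-\E_\nu[e^{itZ_n}]\to0$ for every $\lambda$ and $t\in\R$.
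\end{lemma}

The last ingredient consists of the CLTs of \cite{kv} and \cite{mw} for the marginal chain. Both are proved in Appendix \ref{app:marginal}.

\begin{proposition}
\label{prop:marginal}
Let $(\Theta_k)$ be Harris ergodic with respect to $\pi_a$, and let $h\in L_0^2(\pi_a)$ satisfy \ref{c:kv} or \ref{c:mw} of Theorem \ref{thm:clt}. Then $s^2\defeq\Var(h,P)$ exists and is finite, and
\begin{equation}
  n^{-1/2}S_n(h)\Rightarrow N(0,s^2)\qquad\text{under }\P_{\pi_a}.
  \label{eq:marginal}
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We have $h\in L_0^2(\pi_a)$, by Jensen's inequality and because $f,\one\in\Ls$. Put $Z_n\defeq n^{-1/2}\sum_{k\le n}\xi_k(\bar f)$. Apply Lemma \ref{lem:condition} under $\P_{\pi_a}$ with $Y_k=\Theta_k$, $\epsilon_k=\xi_k(\bar f)-h(\Theta_k)$ and $R_n=n^{-1/2}S_n(h)$. Together with Lemma \ref{lem:start}, it gives for every $\lambda$
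\begin{equation}
  \E_\lambda[e^{itZ_n}]=e^{-t^2\pi_a(v)/2}\;\E_{\pi_a}\big[e^{itS_n(h)/\sqrt n}\big]+o(1).
  \label{eq:factor}
\end{equation}
So $Z_n\Rightarrow N(0,\Var(h,P)+\pi_a(v))$ by Proposition \ref{prop:marginal}. Finally,
\[
  \sqrt n\,[E_n(f)-\pi(f)]=\frac{Z_n}{n^{-1}\sum_{k\le n}\xi_k(\one)}
\]
whenever the denominator is non-zero, and the denominator tends to $c_w$ a.s.\ by Lemma \ref{lem:lln}.
\end{proof}

\begin{remark}
\label{rem:iff}
Identity \eqref{eq:factor} uses neither \ref{c:kv} nor \ref{c:mw}, and its Gaussian factor never vanishes. Under the second moment assumption alone, $\sqrt n\,[E_n(f)-\pi(f)]$ therefore has a centred normal limit \emph{if and only if} \eqref{eq:marginal} holds for some $s^2$. The limiting variance is then $(s^2+\pi_a(v))/c_w^2$. Characterisations of \eqref{eq:marginal} for aperiodic chains are given in \cite{xchen,brz}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
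\section{Extension to jump chain estimators}
\label{sec:jump}

The same lemmas apply when weights are generated only once for each run of repeated states. Suppose that the diagonal of $\T^2$ is measurable and that $\alpha(\theta)\defeq P(\theta,\T\setminus\{\theta\})>0$ for all $\theta$, so that the following makes sense.

\begin{definition}[Jump chain]
Split the path $(\Theta_k)$ into maximal runs of equal values. The $k$th run has value $\tilde\Theta_k$ and length $N_k$, and it ends at time $T_k\defeq N_1+\dots+N_k$.
\end{definition}

The hypotheses are those of \cite[Assumption 3]{vhf}.

\begin{assumption}
\label{a:jump}
The chain $(\Theta_k)$ is Harris ergodic with respect to $\pi_a$. The variables $(M_k,W_k^{(1:M_k)},X_k^{(1:M_k)})$ are marks of $(\tilde\Theta_k,N_k)$, and $\xi_k$ is formed as in Definition \ref{def:proper} with $\tilde\Theta_k$ in place of $\Theta_k$. For a given $f\in L^1(\pi)$ and both $\varphi\in\{f,\one\}$:
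\begin{enumerate}[label=(\alph*)]
\item $\mu_\varphi(\theta)\defeq\E[\xi_k(\varphi)\mid\tilde\Theta_k=\theta,N_k=n]$ does not depend on $n$, and $\pi_a(\mu_\varphi)=c_w\pi(\varphi)$.
\item $\theta\mapsto\sup_n\E\big[|\xi_k(\varphi)|\mid\tilde\Theta_k=\theta,N_k=n\big]$ is $\pi_a$-integrable.
\end{enumerate}
\end{assumption}

\begin{theorem}
\label{thm:jump}
Under Assumption \ref{a:jump}, for every initial distribution,
\[
  \tilde E_n(f)\defeq\frac{\sum_{k=1}^nN_k\xi_k(f)}{\sum_{k=1}^nN_k\xi_k(\one)}\longrightarrow\pi(f)\qquad\text{almost surely}.
\]
Define
\begin{align*}
  \tilde m(\theta)&\defeq\E[N_k^2\xi_k(\bar f)^2\mid\tilde\Theta_k=\theta],\\
  \tilde v(\theta)&\defeq\E\big[N_k^2\,\Var(\xi_k(\bar f)\mid\tilde\Theta_k,N_k)\mid\tilde\Theta_k=\theta\big].
\end{align*}
If $\pi_a(\alpha\tilde m)<\infty$ and $h\defeq\mu_f-\pi(f)\mu_{\one}$ satisfies \eqref{eq:marginal} for some $s^2$, then for every initial distribution,
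\[
  \sqrt n\,[\tilde E_n(f)-\pi(f)]\Rightarrow N\bigg(0,\frac{\pi_a(\alpha)}{c_w^2}\big[s^2+\pi_a(\alpha\tilde v)\big]\bigg).
\]
In place of \eqref{eq:marginal} it suffices to assume \ref{c:kv} or \ref{c:mw} of Theorem \ref{thm:clt}, and then $s^2=\Var(h,P)$.
\end{theorem}

The proof is in Appendix \ref{app:jump}.

\begin{remark}
Theorem \ref{thm:jump} contains \cite[Theorems 13 and 15]{vhf}. For non-reversible chains, the latter assumes that $h=g-Pg$ with $g\in L^2(\pi_a)$. This implies \ref{c:mw}, because then $\|\sum_{k<n}P^kh\|\le2\|g\|$. That a weaker hypothesis should suffice was anticipated in \cite[Remark 16]{vhf}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

The approach of \cite{vhf} carries the \emph{hypotheses} of each limit theorem from the marginal chain to an augmented one. Every sufficient condition then needs its own verification, and jump chains need a further variance identity \cite{dl}. Lemma \ref{lem:condition} carries over the \emph{conclusion}, so it is applied once, whatever the reason for the marginal CLT.

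A reader who is content to quote \cite{kv} and \cite{mw}, as is done in \cite{vhf}, may omit Appendix \ref{app:marginal}. Theorems \ref{thm:consistency} and \ref{thm:clt} then rest on the short Lemmas \ref{lem:lln}, \ref{lem:condition} and \ref{lem:start}. With that appendix, the proof depends only on the textbook results listed in Section \ref{sec:notation}.

We obtain no structural information about the augmented kernel, which remains useful for other purposes, such as the variance orderings of \cite{fv}. Nor do we obtain a functional CLT, for which the maximal inequalities of \cite{pu,gp} are the natural tools.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof about the initial distribution}
\label{app:start}

\begin{proof}[Proof of Lemma \ref{lem:start}]
Put $g_n(\theta)\defeq\E_\theta[e^{itZ_n}]$. The function $Pg_n$ is given by the same formula with $Z_n+n^{-1/2}(A_{n+1}-A_1)$ in place of $Z_n$. Lemma \ref{lem:lln} for the marks $A_k^2$ shows that $A_{n+1}^2/n\to0$ a.s.\ under each $\P_\theta$. So $g_n-Pg_n\to0$ pointwise.

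The finite measure $\eta\defeq\sum_{j\ge0}2^{-j}(\lambda+\nu)P^j$ satisfies $\eta P\le2\eta$. Any subsequence of $(g_n)$ has a further subsequence converging weakly in $L^2(\eta)$ to some $g$ with $|g|\le1$. Because $|g_n|\le1$, along it $\rho(g_n)\to\rho(g)$ for every probability $\rho\ll\eta$. For such $\rho$ also $\rho P\ll\eta$, and so
\[
  \rho(g-Pg)=\lim\rho(g_n-Pg_n)=0.
\]
Thus $Pg=g$ holds $\eta$-a.e. Under both $\P_\lambda$ and $\P_\nu$, the law of each $\Theta_k$ is dominated by $\eta$, so $g(\Theta_k)$ is a bounded martingale. By \ref{t:mart} and \eqref{eq:harris} it converges to $c(g)$, whence $\lambda(g)=c(g)=\nu(g)$. Therefore $\lambda(g_n)-\nu(g_n)\to0$ along the further subsequence, and hence along the whole sequence.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof about the marginal CLT}
\label{app:marginal}

We work under $\P_{\pi_a}$, where the chain is stationary, and ergodic by Lemma \ref{lem:lln}. Recall that $P$ is a contraction of $L^2(\pi_a)$. A \emph{coboundary} is a function $w=u-Pu$ with $u\in L^2(\pi_a)$. Define
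\[
  \|h\|_*\defeq\sup_{n\ge1}n^{-1/2}\|S_n(h)\|\in\big[\|h\|,\infty\big].
\]

\begin{lemma}
\label{lem:coboundary}
Every coboundary $w=u-Pu$ satisfies
\begin{equation}
  \|w\|_*^2\le8\,\|u\|\,\|w\|.
  \label{eq:interpolation}
\end{equation}
If $h\in L_0^2(\pi_a)$ and $\|h-w_j\|_*\to0$ for some coboundaries $w_j$, then the conclusion of Proposition \ref{prop:marginal} holds for $h$.
\end{lemma}

\begin{proof}
The variables $D_k\defeq u(\Theta_{k+1})-Pu(\Theta_k)$ are stationary ergodic martingale differences, and
\begin{equation}
  S_n(w)=\sum_{k=1}^nD_k+u(\Theta_1)-u(\Theta_{n+1}).
  \label{eq:gordin}
\end{equation}
Here $\|D_1\|^2=\|u\|^2-\|Pu\|^2=\langle w,u+Pu\rangle\le2\|u\|\|w\|$. Trivially also $\|S_n(w)\|\le n\|w\|$, so
\[
  \|S_n(w)\|\le\sqrt{2n\|u\|\|w\|}+\min\{2\|u\|,\,n\|w\|\}.
\]
Bounding the minimum by the geometric mean gives \eqref{eq:interpolation}.

By \eqref{eq:gordin} and \ref{t:mclt}, the conclusion of Proposition \ref{prop:marginal} holds for each $w_j$, with some variance $s_j^2$. For all $n$,
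\begin{align*}
  n^{-1/2}\big|\|S_n(h)\|-\|S_n(w_j)\|\big|&\le\|h-w_j\|_*,\\
  \big|\E[e^{itS_n(h)/\sqrt n}]-\E[e^{itS_n(w_j)/\sqrt n}]\big|&\le|t|\,\|h-w_j\|_*.
\end{align*}
The bounds are uniform in $n$, so the limits in $n$ and $j$ may be interchanged. The first shows that $s_j$ has a finite limit $s$ and that $\Var(h,P)=s^2$. The second then gives \eqref{eq:marginal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:marginal}]
By Lemma \ref{lem:coboundary}, it is enough to approximate $h$ by coboundaries in $\|\cdot\|_*$.

Assume \ref{c:kv}, so that $P$ is self-adjoint, and let $e_h$ be the spectral measure of $h$ on $[-1,1]$. For a Borel set $J$, the projection $h_J\defeq\I_J(P)h$ satisfies
\[
  0\le\frac1n\|S_n(h_J)\|^2=\int_JF_n\,\ud e_h,
  \qquad
  F_n(x)\defeq1+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)x^k.
\]
On $[0,1]$, the functions $F_n$ increase to $F(x)\defeq(1+x)/(1-x)$, with $F(1)=\infty$. The contribution of $[-1,0)$ is non-negative, so $\int_{[0,1]}F\,\ud e_h\le\Var(h,P)<\infty$, and in particular $e_h(\{1\})=0$. For $0<r<1$, the function $h_{[-1,r]}$ is a coboundary because $1/(1-x)$ is bounded on $[-1,r]$, and
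\[
  \|h-h_{[-1,r]}\|_*^2=\int_{(r,1]}F\,\ud e_h\longrightarrow0\qquad\text{as }r\uparrow1.
\]

Assume \ref{c:mw}. In terms of $C_n\defeq n^{-1}\sum_{k=0}^{n-1}P^k$, it reads $\sum_nn^{-1/2}\|C_nh\|<\infty$. We have
\[
  C_n-C_{n+1}=\frac{C_n-P^n}{n+1}=(I-P)B_n,
  \qquad
  B_n\defeq\frac{1}{n(n+1)}\sum_{j=1}^njP^{j-1},
\]
so the operator norms of $C_n-C_{n+1}$ and $B_n$ are at most $2/(n+1)$ and $1/2$, respectively. With $y_n\defeq(C_n+C_{n+1})h$, consider the coboundaries
\[
  w_n\defeq(C_n^2-C_{n+1}^2)h=(C_n-C_{n+1})y_n=(I-P)B_ny_n.
\]
Inequality \eqref{eq:interpolation} gives $\|w_n\|_*^2\le8\|y_n\|^2/(n+1)$, and hence
\[
  \sum_{n\ge1}\|w_n\|_*\le2\sqrt8\,\sum_{n\ge1}n^{-1/2}\|C_nh\|<\infty.
\]
In particular $\sum_nw_n$ converges in $L^2(\pi_a)$. Its partial sums are $\sum_{n<m}w_n=h-C_m^2h$, and $\liminf_m\|C_m^2h\|\le\liminf_m\|C_mh\|=0$ by \ref{c:mw}, so its sum is $h$. Each $S_k$ is a bounded linear map on $L^2(\pi_a)$, and therefore
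\[
  \Big\|h-\sum_{n<m}w_n\Big\|_*\le\sum_{n\ge m}\|w_n\|_*\longrightarrow0.
\]
The partial sums are coboundaries, which completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs about the jump chain extension}
\label{app:jump}

We first derive the well-known structure of the jump chain (cf.~\cite{dr,vhf}). The probability
\[
  \P_\theta(N_1=n,\tilde\Theta_2\in B)=(1-\alpha(\theta))^{n-1}P(\theta,B\setminus\{\theta\})
\]
factorises. By the strong Markov property, $(\tilde\Theta_k)$ is thus a Markov chain with kernel $\tilde P(\theta,B)\defeq P(\theta,B\setminus\{\theta\})/\alpha(\theta)$, and the $N_k$ are marks of it with conditional means $1/\alpha(\tilde\Theta_k)$. Let $\kappa\defeq1/\pi_a(\alpha)$. Since $\alpha(\tilde P-I)=P-I$, the probability $\tilde\pi(\ud\theta)\defeq\kappa\alpha(\theta)\pi_a(\ud\theta)$ is invariant for $\tilde P$. The two chains visit the same sets infinitely often, so $(\tilde\Theta_k)$ is Harris ergodic with respect to $\tilde\pi$. By Lemma \ref{lem:lln}, $T_n/n\to\kappa$ a.s., and $(\tilde\Theta_k,N_k)$ is stationary and ergodic under $\P_{\tilde\pi}$.

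The next lemma is a random index CLT of Anscombe type \cite{anscombe}. A related argument for reversible chains appears in \cite{dpdk}.

\begin{lemma}
\label{lem:time}
If $h\in L_0^2(\pi_a)$ satisfies \eqref{eq:marginal}, then $n^{-1/2}S_{T_n}(h)\Rightarrow N(0,\kappa s^2)$ under $\P_{\tilde\pi}$.
\end{lemma}

\begin{proof}
Write $S_n=S_n(h)$. By Lemma \ref{lem:start}, \eqref{eq:marginal} holds from every initial distribution. By tightness, $p_K(\theta)\defeq\sup_{\ell\ge1}\P_\theta(|S_\ell|>K\sqrt\ell)$ decreases to zero as $K\to\infty$, for every $\theta$.

Fix $\delta>0$ and let $m\defeq\lceil(\kappa+\delta)n\rceil$. The probability of $G_n\defeq\{0\le m-T_n\le2\delta n\}$ tends to one. On $G_n$, the difference $S_m-S_{T_n}$ is a sum of $m-T_n$ terms. It starts at the stopping time $T_n+1$, when the state is $\tilde\Theta_{n+1}\sim\tilde\pi$. The strong Markov property gives
\[
  \P_{\tilde\pi}\big(G_n\cap\{|S_m-S_{T_n}|>K\sqrt{2\delta n}\}\big)\le\tilde\pi(p_K).
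\]
Since $n^{-1/2}S_m\Rightarrow N(0,(\kappa+\delta)s^2)$, it follows that
\[
  \limsup_{n\to\infty}\big|\E_{\tilde\pi}[e^{itS_{T_n}/\sqrt n}]-e^{-t^2(\kappa+\delta)s^2/2}\big|
  \le|t|K\sqrt{2\delta}+2\tilde\pi(p_K).
\]
Let $\delta\to0$, and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
For $\varphi\in\{f,\one\}$, the variables $N_k\xi_k(\varphi)$ are marks of $(\tilde\Theta_k)$. By Assumption \ref{a:jump} they are $\P_{\tilde\pi}$-integrable with mean $\tilde\pi(\mu_\varphi/\alpha)=\kappa c_w\pi(\varphi)$. Consistency follows from Lemma \ref{lem:lln}.

If $\pi_a(\alpha\tilde m)<\infty$, then the marks $N_k\xi_k(\bar f)$ are square integrable under $\P_{\tilde\pi}$. Jensen's inequality gives $\alpha\tilde m\ge h^2/\alpha\ge h^2$, so $h\in L_0^2(\pi_a)$. Write
\[
  \sum_{k=1}^nN_k\xi_k(\bar f)=S_{T_n}(h)+\sum_{k=1}^n\epsilon_k,
  \qquad
  \epsilon_k\defeq N_k\big[\xi_k(\bar f)-h(\tilde\Theta_k)\big].
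\]
Under $\P_{\tilde\pi}$, Lemma \ref{lem:condition} applies with $Y_k=(\tilde\Theta_k,N_k)$, $R_n=n^{-1/2}S_{T_n}(h)$ and $\tau^2=\kappa\pi_a(\alpha\tilde v)$. With Lemma \ref{lem:time}, it gives
\[
  n^{-1/2}\sum_{k=1}^nN_k\xi_k(\bar f)\Rightarrow N\big(0,\kappa[s^2+\pi_a(\alpha\tilde v)]\big).
\]
Lemma \ref{lem:start}, applied to the jump chain, extends this to every initial distribution. Dividing by $n^{-1}\sum_{k\le n}N_k\xi_k(\one)\to\kappa c_w$ yields the stated limit. The last assertion of the theorem follows from Proposition \ref{prop:marginal}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
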